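# Key agreement under hidden distributions: a gain over Merkle's puzzles, and limits on that gain

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much secrecy two partners can obtain from independent private samples whose distributions are unknown to a passive opponent of unlimited computing power.

In the random oracle model, we let Alice's distribution depend on the oracle in an arbitrary way. We count only the length of her sample and the queries made after it is drawn. We give a three-message protocol in which these costs are at most $N$ while the opponent needs $N^{5/2}/\mathrm{polylog}\,N$ queries. With ordinary coins, $O(N^2)$ queries always suffice.

Our main result limits this gain. Suppose that Alice's sample has $n$ bits, that Bob's distribution does not depend on the oracle, and that queries are made in $r$ phases of at most $q$ queries. Then an opponent who knows neither distribution guesses Bob's key as well as Alice does, up to any constant error, with $O(n)$ samples from Bob's generator and $n(2qr)^{O(r)}$ queries. In particular, the Impagliazzo–Rudich barrier for public-key encryption survives unbounded generation of polynomial-length keys.

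Without an oracle, we show that computationally secure key agreement from arbitrary independent samples implies $\mathsf{PSPACE}\not\subseteq\mathsf{P/poly}$. If the number of messages is constant, it implies $\mathsf{NP}\not\subseteq\mathsf{P/poly}$.

---

The classical impossibility theorems for key agreement let the opponent simulate the partners. De Valroger [1] observed that this presupposes knowledge of their distributions. He proposed to obtain secrecy from "Deep Random" generators, whose distributions cannot be known. His security statements are conditional on a rule restricting the opponent's strategies, the Deep Random assumption.

We keep his question and drop that rule. Our opponent may use any strategy, and we measure what she has to spend to overcome her ignorance. We do not rely on any result of [1].

## I. Introduction

### The security property

Alice, Bob and the opponent Eve output $K_A$, $K_B$ and $K_E$. We say that Eve **matches Alice within $\gamma$** if

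$$\Pr[K_E=K_B]\ \ge\ \Pr[K_A=K_B]-\gamma. \tag{M}$$

Our attacks establish (M). Our protocol meets the stronger opposite requirement: the partners agree, and their key is statistically close to uniform given Eve's view.

### Known distributions

Independent inputs with known distributions yield no secret key, as Maurer [2] and Ahlswede and Csiszár [3] proved. With a random oracle, Merkle's puzzles [4] force Eve to make about $N^2$ queries when the partners make $N$. Impagliazzo and Rudich [5] showed that polynomially many queries always suffice, and Barak and Mahmoody [6] reduced this to $O(N^2)$.

Recent work treats partners with quantum queries. Closest to us, Kitagawa, Nishimaki, Villányi and Yamakawa [7] break constant-round protocols in which one partner's queries are classical. All these attacks charge the partners for every query, including those made during key generation.

### Hidden distributions and a circularity

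A generator that has examined the whole oracle is a concrete form of Deep Randomness. Its algorithm may be public, yet Eve may be unable to compute its output distribution or to sample from it. The attacks of [5, 6, 7] then give no polynomial bound.

The usual tool for oracle-dependent information is presampling [8, 9]. Against a $T$-query observer, it replaces $n$ bits of information by about $nT$ fixed oracle values. Here the observer includes Eve. Her attack has to pay for the fixed values, which makes $T$ larger than $nT$. Avoiding this circle is the main difficulty of the paper.

### The security model

The oracle $H$ is a uniformly random function on a finite domain $\Omega$. Alice receives $X\in\{0,1\}^n$ drawn from a distribution $\mu_H$. The map $H\mapsto\mu_H$ is arbitrary. Bob receives an independent sample $Y$ from a distribution $\nu$ on a finite set. Both also have private coins.

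**Only Alice's distribution may depend on $H$.** This suffices for our protocol, and it is a real restriction on our attack.

A protocol is a finite sequence of public messages and **query phases**. The transcript so far determines who acts next, and in which way. In a phase, one partner makes at most $q$ adaptive queries and nothing is published. There are at most $r$ phases and any number of messages. A protocol with $m$ alternating messages needs at most $m+1$ phases.

### Results

- **Theorem 1.** Two phases suffice to force $nq^{3/2}$ queries from Eve, up to logarithmic factors, when $n\ge\sqrt q$.
- **Theorem 2.** For constant $\gamma$ and one-bit oracle answers, every protocol of the model is broken with $O(n)$ samples of $\nu$ and $n(2qr)^{O(r)}$ queries.
- **Theorem 3.** Without an oracle, efficient protocols are broken in polynomial space from samples of $\nu$. With constantly many messages and a one-bit key, they are broken in the polynomial hierarchy with polynomial advice.

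Section II gives notations and the inequality that replaces presampling. Sections III and IV present the protocol and the attacks, and Section V lists what remains open. The proofs are in the Annexes.

## II. Notations and first considerations

Distances between distributions are in total variation, and $\log$ is in base 2. We use Pinsker's inequality and the **rectangle property**: if two independent inputs are used to exchange public messages, they remain independent given those messages.

For the attack, oracle answers are single bits. An oracle with $\lambda$-bit answers is covered by replacing $q$ with $q\lambda$.

Fix $0<\rho\le 1/2$. Let $\xi\in\{0,1\}^\Omega$ have independent bits equal to 1 with probability $\rho$, independently of $(X,H)$. The **blurred oracle** $G=H\oplus\xi$ is uniform. Put

$$F_x(g)=\Pr[X=x\mid G=g],\qquad 
\varphi_z(x,g)=\frac{|F_x(g)-F_x(g\oplus e_z)|}{F_x(g)+F_x(g\oplus e_z)},$$

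where $g\oplus e_z$ is $g$ with the bit at $z$ flipped. Given $X$ and all the other bits of $G$, the bit $G(z)$ is at distance $\varphi_z/2$ from uniform. We call $\varphi_z$ the **influence** of $z$.

**Proposition 1.** *For every generator with $n$-bit outputs,*
$$\mathbb E\sum_{z\in\Omega}\varphi_z(X,G)^2\le 2n/\rho .$$

Blurring is necessary. If $X$ is the parity of $H$, every point of the unblurred oracle has influence 1. The proposition is a discrete relative of the reverse logarithmic Sobolev inequality of Bakry and Ledoux [10]. What matters to us is that its bound does not depend on how many queries an observer makes.

## III. Presentation of the protocol

The protocol combines Merkle's puzzles [4], Hellman's tables [11] and salting [9].

Let $t,m\ge2$ be powers of two and let $k,\sigma\ge1$ be integers. Set
$$W=2mt^2,\qquad B=t^2,\qquad \lambda=k+2\log W+\log B .$$

In this section oracle answers have $\lambda$ bits. For each salt $s\in\{0,1\}^{3\sigma}$ and each block $i\in[B]$, disjoint parts of the oracle provide independent random functions
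$$f_i,\ \mathrm{tag}_i,\ \mathrm{key}_i:[W]\to\{0,1\}^\lambda,\qquad g_{i,j}:\{0,1\}^\lambda\to[W]\quad(1\le j\le 8kt).$$
We omit $s$ from the notation.

***Step 1 – Generation.*** *Alice's generator picks $s$ and a secret block $c\in[B]$ uniformly. For each $j$, put $h_j=g_{c,j}\circ f_c$. Table $j$ consists of $m$ pairs $(u,h_j^t(u))$ with independent uniform starts $u$. The sample is $s$, $c$ and the tables.*

***Step 2 – Salt.*** *Alice publishes $s$.*

***Step 3 – Puzzles.*** *Bob picks independent uniform $z_1,\dots,z_B\in[W]$. He evaluates $f_i$, $\mathrm{tag}_i$ and $\mathrm{key}_i$ at $z_i$, and publishes all the values $y_i=f_i(z_i)$.*

***Step 4 – Inversion.*** *For each $j$, Alice computes $v_1=g_{c,j}(y_c)$ and $v_{a+1}=h_j(v_a)$, up to $v_t$. Whenever a chain of table $j$ ends in $\{v_1,\dots,v_t\}$, she recomputes it from its start and looks for a point $z$ with $f_c(z)=y_c$. She treats the tables in $k$ groups of $8t$, and abandons a group after $192t^2$ queries.*

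***Step 5 – Agreement.*** *If she has found $z$, Alice publishes $\mathrm{tag}_c(z)$ and outputs $\mathrm{key}_c(z)$. Bob outputs the key of his first puzzle with that tag. Otherwise they abort.*

**Theorem 1.** *The sample has $O(\sigma+kmt\log W)$ bits. There are three messages and two phases, each of $O(kt^2)$ queries. The partners output the same key, without aborting, with probability at least $1-2^{1-k}$.*

*Let Eve hold $S$ bits of arbitrary advice about $H$, prepared before the session, and make $T$ queries. Then the pairs (Eve's view, $K_A$) and (Eve's view, independent uniform string) are at distance at most*
$$\frac{4T}{mt^4}+2(T+\sqrt S)\,2^{-\sigma}+2^{2-k}.$$

Take $m=t$ and $k=\sigma=\lceil\log^2t\rceil$. The sample length, the queries and the communication are then at most $N=t^2\,\mathrm{polylog}\,t$. For a constant advantage Eve needs $\Omega(t^5)$ queries, even with any polynomial amount of advice.

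### Parallel with Merkle's protocol

In Merkle's protocol, solving one puzzle costs a partner as much as it costs Eve. Here the tables make one secret block cheap for Alice, and the salt prevents Eve from preparing tables of her own.

The generator makes about $N^{3/2}$ queries, so there is no conflict with [6], where those queries are counted. The question is whether a much more powerful generator could enlarge the gap without limit.

## IV. Presentation of the attacks

### The attack with an oracle

**Theorem 2.** *Let $n,q,r\ge1$ and $0<\gamma<1$. For every protocol of the model with one-bit oracle answers, there is a randomized opponent, depending only on the protocol and on $\gamma$, with the following properties. She uses $\lceil35n/\gamma^2\rceil$ independent samples of $\nu$ and at most*
$$T=\frac{20n}{\gamma}\Big(\frac{20qr}{\gamma}\Big)^{2r+1}$$
*queries. She matches Alice within $\gamma$ for every $\nu$ and every map $H\mapsto\mu_H$.*

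Public-key encryption is a case with $r=2$. Alice's sample is the key pair, Bob encrypts a random bit, and Alice decrypts. Bob has no generator, so Eve needs no samples. Thus polynomially many queries break any such scheme with polynomial-length keys and polynomially many encryption and decryption queries, whatever key generation does.

For $r=2$, Theorems 1 and 2 place the best security between $nq^{3/2}$ and $nq^5$, up to logarithmic factors. The dependence on the sample length is therefore linear.

We describe the attack for a known prior on the generators. A minimax argument will remove the prior. Put
$$\kappa=\frac{\gamma}{20qr},\qquad \rho=\kappa,\qquad \eta_j=\kappa^{\,r+1-j}\quad(1\le j\le r).$$

***Step 1 – Sampling.*** *Eve conditions on some of her samples of $\nu$. Given these, she treats $Y$ as independent of $(X,H)$.*

***Step 2 – Blurring.*** *She chooses $\xi$ herself. From then on she reads $G=H\oplus\xi$ instead of $H$.*

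Her remaining calculations refer to an imaginary **split experiment**. In it, Alice holds $(X,G)$, while Bob holds $Y$ and an independent uniform oracle $G'$. We may assume that no partner repeats a query.

Eve's reads are entered in a public table $R$. A query at a point of $R$ receives the recorded value. Every other access is called a *step*, and is answered by one side from that side's own oracle:

- a partner's query is answered by that partner;
- a read of Eve is answered by the side she is examining.

Let $Q_A$ and $Q_B$ be the points queried so far by Alice and by Bob in such steps. Define the weights
$$w^A_z=\begin{cases}1&z\in Q_A,\\ \varphi_z(X,G)&\text{otherwise,}\end{cases}\qquad w^B_z=\mathbf 1[z\in Q_B].$$

***Step 3 – Reading.*** *Just before phase $j$, Eve examines the side of the partner who is not about to query. While some $z\notin R$ has expected weight at least $\eta_j$ for that side, given the public history in the split experiment, she reads the first such $z$. We call this round $j$.*

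***Step 4 – Guessing.*** *She draws $K_E$ from the distribution of $K_A$ given the public history in the split experiment.*

These rules are defined by induction on time. On a history that is impossible in the split experiment, Eve stops and outputs a fixed value.

Reading heavy points comes from [5, 6]. Alternating two learners, so that shared answers can be replaced by independent ones, is also the approach of [7]. The new step is that Eve degrades her own oracle. The partners almost never meet a flipped bit. Yet by Proposition 1, the blurred oracle gives even an unbounded generator weights whose squares have a small sum.

### The attacks without an oracle

The usual proof that key agreement needs computational hardness samples the partners' inputs. It does not apply when these inputs are unsamplable.

**Theorem 3.** *Consider a protocol without oracle whose partners are deterministic polynomial-time algorithms on independent inputs $x\sim\mu$ and $y\sim\nu$ in $\{0,1\}^n$. Private coins are included in the inputs. Let $1/\gamma$ be an integer.*

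*(i) One opponent, running in space $\mathrm{poly}(n,1/\gamma)$ and using $6n/\gamma^2$ samples of $\nu$, matches Alice within $\gamma$ for all $\mu$ and $\nu$.*

*(ii) Suppose the number of messages is constant and the key is one bit. Then an opponent in $\mathsf{BPP}^{\mathsf{PH}}$, with $\mathrm{poly}(n,1/\gamma)$ bits of advice depending on $\mu$ and $\nu$, matches Alice within $\gamma$.*

Suppose the partners agree on a bit with probability tending to 1, and no polynomial-size circuits predict it with probability $2/3$. Then (i) gives $\mathsf{PSPACE}\not\subseteq\mathsf{P/poly}$. With constantly many messages, (ii) gives $\mathsf{NP}\not\subseteq\mathsf{P/poly}$, since otherwise $\mathsf{PH}\subseteq\mathsf{P/poly}$.

That about $n$ samples suffice information-theoretically follows from the chain rule argument of Dziembowski and Maurer [12], which we also use in Step 1. Blom's scheme [13] shows that this number is nearly necessary. Theorem 3 adds the complexity bounds, using multiplicative weights [14] and sparse minimax strategies [15].

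## V. Conclusion and further directions

A hidden distribution is a real resource: it raises the online security of Merkle's puzzles above the quadratic bound. In the settings covered by Theorems 2 and 3, however, the opponent needs no prior at all. She needs only samples from Bob's generator and, if there is an oracle, queries to it. Her ignorance alone therefore does not justify restricting her strategies as in [1].

Theorem 2 falls short of a complete answer in three ways.

1. We do not treat the case where both generators depend on the oracle.
2. The attack is polynomial only for a bounded number of phases.
3. The exponents of $q$ in Theorems 1 and 2 do not match.

We also do not know whether $\mathsf{PSPACE}$ can be replaced by $\mathsf{NP}$ in the consequence of Theorem 3 when the number of messages is unbounded.

## VI. Annex 1: Proof of Theorem 1

**Proposition 2.** *Conditioned on $f_c$ being injective, Alice finds $z_c$ with probability at least $1-2^{-k}$.*

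■ Fix an injective $f_c$ and the point $z=z_c$. The $h_j$ are then independent uniform functions on $[W]$. Consider one table.

*Coverage.* Reveal the chains in order. While a chain visits new points, its next point is uniform, and so is old with probability at most $mt/W$. Its first $t$ points are therefore all new with probability at least $1-mt^2/W=1/2$. The expected number of distinct points at positions $0,\dots,t-1$ is thus at least $mt/2$.

By symmetry, $z$ is one of these points with probability at least $mt/(2W)=1/(4t)$. In that case its chain ends at some $v_a$, and Step 4 finds $z$ unless the budget runs out.

*Cost.* Reveal first the walk $\Gamma=\{z,v_1,\dots,v_t\}$. Until a chain meets $\Gamma$ or repeats a point, its next point is uniform. After a repetition it visits nothing new. So it meets $\Gamma$ with probability at most $(t+1)^2/W\le2/m$.

At most two chains are therefore recomputed in expectation. The walk and each recomputation cost at most $2t$ queries, so the expected cost of the table is at most $6t$.

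A group of $8t$ tables fails to cover $z$ with probability at most $e^{-2}<1/4$. By Markov's inequality, it exceeds $192t^2$ queries with probability at most $1/4$. The $k$ groups are independent, and each succeeds with probability at least $1/2$. ■

**Proof of Theorem 1.**

■ The costs are immediate from the protocol. The probability that $f_c$ is not injective, or that another of Bob's tags equals $\mathrm{tag}_c(z_c)$, is at most $(W^2/2+B)2^{-\lambda}\le2^{-k}$. With Proposition 2, this proves correctness.

For secrecy, give Eve a challenge string, which is $K_A$ in one experiment and uniform in the other. We make three changes to both experiments.

*First change.* Let Alice always use $z_c$. Each experiment changes by at most $2^{1-k}$.

*Second change.* Choose a uniform set $\Sigma$ of $2^{2\sigma}$ salts containing $s$, and do not reveal it. Eve queries a salt of $\Sigma\setminus\{s\}$ with probability at most $T2^{-\sigma}$. Answer such queries by zeros.

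Write $H_s$ for the part of the oracle with salt $s$, $H_{\rm out}$ for the part outside $\Sigma$, and $Z$ for the advice. For fixed $\Sigma$ the parts $H_s$ are independent, so
$$\sum_{s\in\Sigma}I(H_s;Z\mid H_{\rm out})\le S .$$
The salt $s$ is uniform in $\Sigma$. By Pinsker's inequality, we may make $H_s$ independent of $(Z,H_{\rm out})$ at a cost of at most $\sqrt S\,2^{-\sigma}$.

*Third change.* Replace the published tag and the challenge by fresh uniform strings. The two experiments are now identical. This change has no effect until Eve queries $\mathrm{tag}_c$ or $\mathrm{key}_c$ at $z_c$. We bound the probability of that event after the change.

Say that Eve *tries* $z$ in block $i$ if she queries $f_i$, $\mathrm{tag}_i$ or $\mathrm{key}_i$ at $z$. She *solves* the block if she tries $z_i$. Given her view and which of her earlier tries were solutions, the point $z_i$ of an unsolved block is uniform among its untried points.

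Each of the first $W/2$ tries in a block therefore solves it with probability at most $2/W$. At most $2T/W$ blocks receive more tries than that. So she solves at most $4T/W$ blocks in expectation.

The index $c$ is now independent of her view and of the $z_i$. She thus solves block $c$ with probability at most $4T/(BW)=2T/(mt^4)$.

Adding the three errors for each of the two experiments gives the stated bound. ■

## VII. Annex 2: Proof of Theorem 2

### The influence bound

**Proof of Proposition 1.**

■ Fix $x$ and $g$ with $F_x(g)>0$. Let $\beta$ be the law of $\xi$. Since $G$ is independent of $\xi$,
$$F_x(g)=\sum_\xi\beta(\xi)\,\mu_{g\oplus\xi}(x).$$
Define the distribution $\pi(\xi)=\beta(\xi)\mu_{g\oplus\xi}(x)/F_x(g)$, and put $p_z=\pi(\xi_z=1)$.

Write $D$ for relative entropy in nats. Because $\beta$ is a product measure and $\mu\le1$,
$$\sum_zD(p_z\|\rho)\le D(\pi\|\beta)\le\ln\frac1{F_x(g)}. \tag{1}$$

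Fix $z$ and write $p=p_z$ and $u=p/\rho$. Changing the variable $\xi$ to $\xi\oplus e_z$ gives
$$L:=\frac{F_x(g\oplus e_z)}{F_x(g)}=p\,\frac{1-\rho}{\rho}+(1-p)\,\frac{\rho}{1-\rho},
\qquad L-1=(u-1)\,\frac{1-2\rho}{1-\rho}.$$
Hence $|L-1|\le|u-1|$. Also $L\ge u/2$, so $(L+1)^2\ge\max(u,1)$. On the other hand,
$$D(p\|\rho)=\int_\rho^p\frac{p-v}{v(1-v)}\,dv\ \ge\ \frac{(p-\rho)^2}{2\max(p,\rho)}=\frac\rho2\cdot\frac{(u-1)^2}{\max(u,1)} .$$
It follows that
$$\varphi_z^2=\frac{(L-1)^2}{(L+1)^2}\le\frac2\rho\,D(p_z\|\rho).$$

Sum over $z$, apply (1) and take expectations. The expectation of $\ln(1/F_X(G))$ is the conditional entropy of $X$ given $G$, which is at most $n\ln2$. ■

### The split experiment

In the next two propositions, $(X,H)$ has a known law with $H$ uniform, and $Y$ is independent of it. Eve has no limit on her reads for now.

The **common experiment** is the one in which $G$ answers every access. The **record** of a run consists of the samples, coins, messages, answers and outputs. The **cost** of a step at $z$ is the weight at $z$, just before the step, of the side that does not answer.

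**Proposition 3.** *The distance between the records of the common and split experiments is at most the expected total cost in the split experiment.*

■ Hybrid $a$ answers the first $a$ steps as in the split experiment. A later step at $z$ receives the first answer previously given at $z$, or $G(z)$ if there is none. Queries at points of $R$ are always answered from $R$.

Hybrid 0 is the common experiment. There are at most $rq+|\Omega|$ steps, so the last hybrid is the split experiment.

Hybrids $a-1$ and $a$ both follow the split experiment before step $a$, and they use the same rule after it. Let $z$ be the point of step $a$. As $z\notin R$, any earlier step at $z$ was a partner's query. There are four cases.

1. *Alice's side answers.* If $z\notin Q_B$, both hybrids return $G(z)$. Otherwise the cost is 1.
2. *Bob's side answers and $z\in Q_A$.* The cost is 1.
3. *Bob's side answers and $z\in Q_B\setminus Q_A$.* Both hybrids return $G'(z)$.
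4. *Bob's side answers and $z$ has never been accessed.* One hybrid returns $G(z)$ and the other returns $G'(z)$.

For the last case, fix $z$. Let $\mathcal F_z$ be generated by the samples, the coins, and the values of $G$ and $G'$ away from $z$. The event that step $a$ is of this kind and falls on $z$ belongs to $\mathcal F_z$, because neither oracle has been consulted at $z$ before.

Neither oracle is consulted at $z$ afterwards. So on this event, the record is the same function of $\mathcal F_z$ and of the answer in both hybrids. Given $\mathcal F_z$, the bit $G'(z)$ is uniform, and $G(z)$ is at distance $\varphi_z/2\le w_z^A$ from uniform.

The two hybrids are therefore at distance at most the expected cost of step $a$. Summing over $a$ proves the claim. ■

**Proposition 4.** *In the split experiment, the expected total cost is at most $3qr\kappa$, and $\mathbb E|R|\le8n/\kappa^{2r+1}$.*

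■ Every message and every read is computed by one side from its own data and the public past. By the rectangle property, the two sides are independent given the public history.

*Cost of the phases.* After round $j$, every point outside $R$ has expected weight below $\eta_j$ for the examined side. During phase $j$ nothing is published, and that side's weights do not change. The queries are chosen by the other side, which is independent of it. The phase thus has expected cost at most $q\eta_j$, and all the phases together cost at most $qr\kappa$.

*Cost of the rounds.* Consider the overlap
$$\Phi=\sum_{z\notin R}w_z^Aw_z^B\ \ge0 .$$
Initially $\Phi=0$, and messages do not change it. A partner's query increases it by at most the cost of that step. A read at $z$ decreases it by $w_z^Aw_z^B$.

The expected total decrease during round $j$ is therefore at most
$$q\sum_{i<j}\eta_i\le2q\kappa\,\eta_j .$$

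Consider a read at $z$ in round $j$, and condition on the public history. The examined side has expected weight at least $\eta_j$ at $z$. By independence, the expected cost of the read is at most $\mathbb E[w_z^Aw_z^B\mid\text{history}]/\eta_j$. So each round costs at most $2q\kappa$ in expectation. This proves the first claim.

*Number of reads.* Let $\ell=\mathbb E|R|$, which is finite. Each read has expected weight at least $\eta_1=\kappa^r$ for the examined side, and $|Q_A|+|Q_B|\le rq$. By the Cauchy–Schwarz inequality and Proposition 1,
$$\kappa^r\ell\ \le\ rq+\mathbb E\sum_{z\in R}\varphi_z(X,G)\ \le\ rq+\sqrt{2n\ell/\kappa}.$$
Thus either $\ell\le2rq/\kappa^r$ or $\ell\le8n/\kappa^{2r+1}$. The first bound is the smaller of the two. ■

### End of the proof

■ Let $\theta$ be drawn, independently of $H$, from a finitely supported prior on pairs of generators. Let $M=\lceil35n/\gamma^2\rceil$, and let $Y_1,\dots,Y_M$ be Eve's samples. They are independent of $H$, so the chain rule gives
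$$\sum_{s<M}I(X,H;Y_{s+1}\mid Y_1,\dots,Y_s)=I(X;Y_1,\dots,Y_M\mid H)\le n .$$
For some $s$, the tuple $Z=(Y_1,\dots,Y_s)$ therefore satisfies $I(X,H;Y\mid Z)\le n/M$.

We pass from the true experiment to the split one in three moves.

1. Make $Y$ independent of $(X,H)$ given $Z$. By Pinsker's inequality this costs at most $\gamma/10$. Given $Z$, the oracle is still uniform, so Propositions 1, 3 and 4 apply for each value of $Z$.
2. Let the partners query $G$ instead of $H$. Their run on $H$ is independent of $\xi$ and touches at most $rq$ points. This costs at most $\rho rq=\gamma/20$.
3. Apply Propositions 3 and 4. This costs at most $3\gamma/20$.

The total distance is at most $0.3\gamma$.

In the split experiment, $K_A$ and $K_B$ are independent given the public history. So $(K_E,K_B)$ has the same law as $(K_A,K_B)$. By Markov's inequality, $|R|>T$ with probability at most $0.4\gamma$.

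Let Eve give up rather than exceed $T$ reads. In the true experiment,
$$\Pr[K_E=K_B]\ \ge\ \Pr[K_A=K_B]-2(0.3\gamma)-0.4\gamma,$$
which is (M) on average over the prior.

It remains to remove the prior. There are finitely many deterministic opponents with $M$ samples and at most $T$ queries. To each pair of generators, associate the vector listing $\Pr[K_E=K_B]-\Pr[K_A=K_B]$ for all these opponents.

We have shown that every convex combination of these vectors has a coordinate at least $-\gamma$. Their convex hull is thus disjoint from the open set where all coordinates are below $-\gamma$. A separating hyperplane has nonnegative coefficients. Once normalized, these define one randomized opponent satisfying (M) for every pair of generators. ■

## VIII. Annex 3: Proof of Theorem 3

For a transcript or a transcript prefix $\tau$, let $U_\tau\times V_\tau$ be the rectangle of inputs consistent with it. Membership in each factor is decidable in polynomial time.

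**Proof of (i).**

■ For a positive weight function $w$ on $\{0,1\}^n$, let $E_w$ be the following opponent. She draws $x'\in U_\tau$ with probability proportional to $w(x')$, and outputs Alice's key for $(x',\tau)$. For a run on inputs $(x,y)$, define
$$d_{w,y}(x)=\mathbf 1[K_A=K_B]-\Pr[E_w\text{ outputs }K_B]\ \in[-1,1].$$

For fixed $y$, the sets $U_\tau$ with $y\in V_\tau$ partition $\{0,1\}^n$. On each of them, $K_B$ is constant and $E_w$ resamples $x$ according to $w$. Hence
$$\sum_xw(x)\,d_{w,y}(x)=0. \tag{2}$$

Let $\beta=\gamma/4$ and $M=6n/\gamma^2$, and let $y_1,\dots,y_M$ be the samples. Start from $w_1=1$. Let $d_k$ be $d_{w_k,y_k}$ rounded down to a multiple of $\beta$, and set $w_{k+1}=w_k\,(1+\beta d_k)$.

By (2), the total weight never increases. So $w_{M+1}(x)\le2^n$ for every $x$. Using $\ln(1+v)\ge v-v^2$ for $|v|\le1/2$, and then undoing the rounding, we get
$$\frac1M\sum_kd_{w_k,y_k}(x)\ \le\ \frac{n\ln2}{\beta M}+2\beta\ <\ 0.97\gamma .$$

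Eve picks $k$ uniformly and runs $E_{w_k}$. The sample $y_k$ is independent of $w_k$ and is distributed as Bob's input. Taking expectations therefore gives (M) for every fixed $x$, and hence for every $\mu$.

Thanks to the rounding, each $w_k(x)$ has polynomially many bits. It is computed by a recursion of depth $k$ whose levels sum over $\{0,1\}^n$, so polynomial space suffices. The remaining slack of $0.03\gamma$ covers sampling with fair coins. ■

**Proof of (ii).**

■ Represent an opponent by the probability with which she outputs 1. Her *gain* on $(x,y)$ is the probability that she outputs $K_B$, minus $\mathbf 1[K_A=K_B]$.

Fix $\delta>0$. We prove the following claim by induction on $m$.

> There is an opponent $E_m$, computable in polynomial time with a $\mathsf{PH}$ oracle, with this property. For every prefix $\pi$ after which at most $m$ messages remain, and every product distribution on $U_\pi\times V_\pi$, some advice of length $s_m=\mathrm{poly}(n,1/\delta)$ gives expected gain at least $-3m\delta$.

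If no message remains, the keys are independent. The most likely value of $K_B$ is then sufficient advice.

Otherwise, suppose that Alice speaks next; the other case is symmetric. Let $\nu$ be Bob's distribution, and let $i$ be a possible next message.

For every distribution on $U_{\pi i}$, taken together with $\nu$, some advice for $E_{m-1}$ has expected gain at least $-3(m-1)\delta$. By the minimax theorem, one distribution on advice strings achieves this for every $x\in U_{\pi i}$, on average over $y\sim\nu$.

By Hoeffding's inequality and a union bound over $x$, a list of $K=O(n/\delta^2)$ advice strings, used with equal probabilities, achieves it up to a further loss of $\delta$.

The advice of $E_m$ consists of $O((n+Ks_{m-1})/\delta^2)$ samples of $\nu$. We choose them so that, for every $x\in U_\pi$ and every list, the empirical gain is within $\delta$ of the true gain. Such samples exist by Hoeffding's inequality and a union bound. They do not depend on $i$.

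On seeing $i$, the opponent $E_m$ finds the first list whose empirical gain is at least $-3(m-1)\delta-2\delta$ for all $x\in U_{\pi i}$. Such a list exists by the above. Finding it adds two quantifiers to the computation of $E_{m-1}$.

She then averages $E_{m-1}$ over this list. Her true gain is at least $-3m\delta$ for every $x$, which proves the claim.

Apply the claim to the empty prefix with $\delta=\gamma/(4m)$, leaving slack for sampling the output bit. ■
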